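# Rank Once, Cut Anywhere: The Exact Price of Nested List Transduction

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-ℓ classifier usually ranks the labels once and returns the first ℓ of them. The theory of list learning instead builds a separate predictor for each ℓ. In fixed-design transduction on $m$ points, the best such predictor has risk exactly $\mu_\ell/m$, where $\mu_\ell$ is the maximum excess hyperedge density. We determine the cost of taking all the lists from one ranking. Every finite class has a randomized ranker whose top-ℓ risk is at most

$$\mathrm e\cdot\frac{\mu_\ell}{m}\qquad\text{for all }\ell\text{ simultaneously},$$

and the constant $\mathrm e=2.718\ldots$ is optimal, even at arbitrarily large densities. The simultaneous guarantees that follow from the densities are exactly the cost profiles of randomized online bidding. Deterministic rankers attain the same constant up to a lower-order term.

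The price disappears when the benchmark is the ℓ-DS dimension $d_\ell$. The edges of every one-inclusion hypergraph can be ordered so that, for every ℓ, each vertex falls outside the first ℓ positions in at most $d_\ell+O(d_\ell^{3/4})$ edges. Thus a single orientation attains the DS bound at all list sizes, with the sharp leading constant.

## 1 Introduction

A list predictor is correct when the true label is among the ℓ labels it returns. In applications, the lists of different sizes are rarely separate objects. Top-1 and top-5 accuracy are read from the same ranking, and a recommender orders its items before it knows how many the user will view. The lists are therefore nested.

For one list size, the theory is sharp. The ℓ-DS dimension $d_\ell$ characterizes learnability (Charikar & Pabbaraju, 2023). Building on the polynomial method of Hanneke et al. (2026), Pabbaraju (2026) proved that the maximum excess density satisfies $\mu_\ell\le d_\ell$. Dewasurendra (2026) solved the fixed-design game, extending the case $\ell=1$ of Asilis et al. (2024). The optimal expected number of leave-one-out misses, called the load, is $\mu_\ell$ for randomized learners and $\lceil\mu_\ell\rceil$ for deterministic ones.

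These results solve a separate flow problem for each ℓ. The best single prediction may be absent from the best list of two. We ask how much of the exact formula survives when one ranking must serve every list size. To our knowledge, this question has not been studied for transduction.

The loss is a factor of exactly $\mathrm e$. For the upper bound, we choose some of the optimal lists and intersect each with all the larger chosen lists. Skipping a list size means using a smaller list, while intersecting means adding up misses. This is the trade-off in online bidding, where a player pays the sum of her bids until one reaches an unknown threshold.

Intersection looks wasteful, since it ignores the hypergraph and leaves positions unused. Our lower bound shows that no method has a better guarantee. We turn every dual certificate for bidding into a hypergraph whose edges acquire excess at prescribed list sizes. A covering construction then realizes this hypergraph by a concept class without changing any density.

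The hard classes exploit the fact that $\mu_\ell$ describes only the full design. The dimension $d_\ell$ controls every subdesign as well. This lets a ranker hide some visible labels, test its lists on them, and reweight the lists. Doing so at a sequence of scales reduces the price relative to $d_\ell$ to $1+o(1)$.

Several ingredients come from elsewhere. The constants $\mathrm e$ and $4$ for randomized and deterministic bidding are established in Chrobak et al. (2008), who use bidding to nest solutions of the $k$-median problem. The nested vertex sets in our lower bound follow the hierarchical servers of Bar-Noy et al. (2001). Our rounding uses the floating-variable method of Beck & Fiala (1981). Our reweighting is an instance of minimax multiobjective learning (Blackwell, 1956; Lee et al., 2022) with the update of Cesa-Bianchi et al. (2007).

Two recent papers ask related questions. Bergam et al. (2026) study simultaneous transductive optimality over groups of inputs, where the price can grow linearly with the number of groups. Over list sizes, it stays bounded. Hu et al. (2026) construct one multiclass predictor for many losses, with additive guarantees and a sample size exponential in the number of labels. None of our bounds depends on the number of labels.

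**Contributions.** We prove:

- The optimal price of one randomized ranking is $\mathrm e$, and the full region of simultaneous guarantees is that of online bidding.
- Every randomized ranker can be made deterministic at lower-order cost, at all list sizes at once.
- One deterministic ranker has load $d_\ell+O(d_\ell^{3/4})$ for every ℓ.

| Output | Randomized load | Deterministic load | Dimension bound |
|---|---|---|---|
| One list size (prior work) | $\mu_\ell$ | $\lceil\mu_\ell\rceil$ | $d_\ell$ |
| One ranking (this work) | $\mathrm e\mu_\ell$ | $(\mathrm e+o(1))\mu_\ell$ | $(1+o(1))d_\ell$ |

Table 1: Worst-case top-ℓ load. The second row holds for all ℓ at once, and $o(1)$ vanishes as $\mu_\ell$ or $d_\ell$ grows. All leading constants are optimal.

## 2 Setup and main results

Throughout, $\mathcal Y$ is finite and a class is a nonempty set $F\subseteq\mathcal Y^m$. The learner is given a coordinate $i$ and the other labels $f_{-i}$ of a target $f\in F$. A *list rule* returns a set of labels. Its *load* is

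$$\max_{f\in F}\ \sum_{i=1}^m \mathbb P[f_i\text{ is not in the returned set}],$$

which is $m$ times its worst-case risk. A *ranker* returns an ordering of $\mathcal Y$. We write $L_\ell$ for the load of its first ℓ labels. This is nonincreasing in ℓ.

An edge in direction $i$ of the one-inclusion hypergraph is a maximal set of vectors in $F$ that agree outside coordinate $i$. Moving the labels consistent with $f_{-i}$ to the front never increases a load. A ranker may therefore be viewed as a possibly random ordering of each edge. The maximum excess density is

$$\mu_\ell(F)=\max_{\varnothing\ne G\subseteq F}\frac1{|G|}\sum_E(|E\cap G|-\ell)_+ ,$$

where $E$ ranges over edges. Rankers, loads, and densities are defined in the same way for any finite hypergraph, with repeated edges allowed.

The ℓ-DS dimension $d_\ell(F)$ is the largest number of coordinates on which the projection of $F$ contains a nonempty family whose own edges all have more than ℓ elements. We use two known results.

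- **Exact transduction** (Dewasurendra, 2026, Theorem 3). The minimum load of a randomized rule with lists of size at most ℓ is $\mu_\ell(F)$.
- **Density bound** (Pabbaraju, 2026, Theorem 1). For every $F$ and ℓ, $\mu_\ell(F)\le d_\ell(F)$.

Below, $C$ denotes a universal constant.

**Theorem 1 (The price of one ranking).**

1. *Every class has a randomized ranker with $L_\ell\le \mathrm e\mu_\ell$ for all ℓ. It also has a deterministic ranker with $L_\ell\le\mathrm e\mu_\ell+C(1+\mu_\ell)^{3/4}$ for all ℓ.*
2. *For all $\varepsilon\in(0,1)$ and $R>0$, there is a class on which every randomized ranker has a list size ℓ with $\mu_\ell\ge R$ and $L_\ell>(\mathrm e-\varepsilon)\mu_\ell$.*

**Theorem 2 (One orientation for all list sizes).** *Every class has a deterministic ranker with*

$$L_\ell\le d_\ell+Cd_\ell^{3/4}\qquad\text{for all }\ell .$$

The leading constant in Theorem 2 is optimal even for one list size. For $q>\ell$, the class $[q]^d$ has $d_\ell=d$ and $\mu_\ell\ge d(1-\ell/q)$.

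## 3 Nesting is online bidding

Fix numbers $0<a_1\le\dots\le a_k$. A *bid sequence* is a sequence of indices $0=b_0<b_1<\dots<b_p=k$. Its cost at $j\in[k]$ is the sum of the bids up to the first one that reaches $j$:

$$\mathrm{cost}_b(j)=\sum_{i:\,b_{i-1}<j}a_{b_i}.$$

Let $\mathcal B(a)$ be the set of vectors that are coordinatewise at least some convex combination of the vectors $\mathrm{cost}_b$.

Call $c\in\mathbb R^k$ a *guarantee for $a$* if the following holds. Whenever a class, list sizes $\ell_1>\dots>\ell_k$, and a scale $\lambda>0$ satisfy $\mu_{\ell_j}\le\lambda a_j$ for all $j$, some randomized ranker has $L_{\ell_j}\le\lambda c_j$ for all $j$.

**Theorem 3 (Exact guarantee region).** *A vector $c$ is a guarantee for $a$ if and only if $c\in\mathcal B(a)$.*

*Proof of sufficiency.* Let $g_j$ be the output of an optimal $\ell_j$-list rule. Given a bid sequence, put $A_i=g_{b_1}\cap\dots\cap g_{b_i}$. These sets decrease, so some ranking has each of them as an initial segment.

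If $b_{i-1}<j\le b_i$, then $|A_i|\le\ell_{b_i}\le\ell_j$. A miss by the first $\ell_j$ labels is therefore a miss by one of $g_{b_1},\dots,g_{b_i}$. Hence $L_{\ell_j}\le\lambda\,\mathrm{cost}_b(j)$. Now draw $b$ from the convex combination that witnesses $c\in\mathcal B(a)$. □

Section 4 proves necessity. The constant $\mathrm e$ comes from the following known fact, whose short proof is recalled in Appendix A.

**Lemma 4 (Chrobak et al., 2008).** *For every $a$, we have $\mathrm e\, a\in\mathcal B(a)$. For every $\rho<\mathrm e$, some $a$ has $\rho a\notin\mathcal B(a)$.*

Apply sufficiency to all list sizes of positive density, with $a_j=\mu_{\ell_j}$ and $\lambda=1$. If $\mu_\ell=0$, every edge has at most ℓ vertices, so $L_\ell=0$ once consistent labels are moved to the front. This proves the randomized upper bound in Theorem 1.

**Two list sizes.** For $a=(1,x)$, the two cost vectors are $(x,x)$ and $(1,1+x)$. Their best mixture has ratio $x^2/(x^2-x+1)$, which is largest at $x=2$. By Theorem 3, the worst-case price of nesting two lists is exactly $4/3$.

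## 4 A matching lower bound

We first show that one-inclusion hypergraphs are as hard as arbitrary ones.

**Lemma 5 (Realization).** *For every connected finite hypergraph with at least one edge, there is a class $F$ with the same $\mu_\ell$ for all ℓ. Every randomized ranker for $F$ yields one for the hypergraph with no larger $L_\ell$ at any ℓ.*

The class is the mod-2 homology cover of the hypergraph, a standard construction from topology. Appendix B gives a direct proof.

A small example already shows a conflict between top-1 and top-2. Take the edges $\{u,v,v'\}$ and $\{u',v,v'\}$, together with four copies of $\{u,u'\}$. Then $\mu_1=2$ and $\mu_2=1/2$. Charge $u$ and $u'$ whenever they are not first, and charge $v$ and $v'$ whenever they are not in the first two positions. The last vertex of each edge is charged, so $2L_1+2L_2\ge6$, whereas $2\mu_1+2\mu_2=5$.

The general construction uses the same charging argument.

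**Proposition 6 (Hard hypergraphs).** *Let $\pi_1,\dots,\pi_k$ be positive integers and let $D=\min_b\sum_j\pi_j\,\mathrm{cost}_b(j)$. For all $\varepsilon,R>0$, there are a connected hypergraph, list sizes $\ell_1>\dots>\ell_k$, and $\lambda>0$ such that $R\le\mu_{\ell_j}\le\lambda a_j$ for all $j$, and every randomized ranker satisfies*

$$\sum_j\pi_jL_{\ell_j}\ge(1-\varepsilon)\lambda D .$$

*Proof.* Put $M_t=\sum_{j\ge t}\pi_j$. Then

$$\sum_j\pi_j\,\mathrm{cost}_b(j)=\sum_i a_{b_i}M_{b_{i-1}+1}.\tag{1}$$

Let $D_j$ be the minimum of the right side over increasing sequences from $0$ to $j$. Thus $D_0=0$ and $D_k=D$. Lowering or deleting the last bid shows that $J_j:=D_j-D_{j-1}\ge0$. Appending the bid $u$ to an optimal sequence ending at $t-1$ gives

$$\sum_{j=t}^uJ_j\le a_uM_t\qquad(1\le t\le u\le k).\tag{2}$$

We now build edges of $k$ types, where type $j$ has total excess nearly proportional to $J_j$. Fix a small $\eta\in(0,1/2)$ and an integer $B\ge1+1/\eta$. Put $w_j=B^{k-j}$ and $W=\sum_jw_j$. Choose a positive integer $s$ with

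$$(s+W)^W(1-\eta)^s\le\eta/k.\tag{3}$$

Define list sizes and edge sizes by

$$\ell_j=s+\sum_{i>j}w_i,\qquad n_j=\ell_j+w_j .$$

Take disjoint sets $V_j$ of size $N\pi_j$, where $N\ge n_1$, and put $U_j=\bigcup_{i\ge j}V_i$. The vertex set is $U_1$. The edges of type $j$ are all the $n_j$-subsets of $U_j$, repeated with a common multiplicity. For every sufficiently large $Q$, the multiplicities can be chosen so that the number $K_j$ of type-$j$ edges satisfies

$$(1-\eta)QNJ_j\le w_jK_j\le QNJ_j .$$

Since $J_1=a_1M_1>0$, the hypergraph is connected. Taking $G=U_1$ gives $\mu_{\ell_j}\ge\mu_{\ell_1}\ge(1-\eta)Qa_1$, which exceeds $R$ for large $Q$.

*The densities are small.* Fix $u\in[k]$ and a vertex set $G$, and put $\theta_j=|G\cap U_j|/|U_j|$. Types $j>u$ have $n_j\le\ell_u$ and contribute no excess at list size $\ell_u$. For $j\le u$, an edge contributes at most $n_j-s\le(1+\eta)w_j$, and only if it has more than $s$ vertices in $G$. Let $P_j$ be the fraction of $n_j$-subsets of $U_j$ with this property. Type $j$ then contributes at most $(1+\eta)QNJ_jP_j$.

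If $\theta_j\le1-\eta$, a union bound and (3) give

$$P_j\le\binom{n_j}{s+1}\theta_j^{s+1}\le\frac\eta k\,\theta_j .$$

By (2), $NJ_j\theta_j\le a_j|G\cap U_j|\le a_u|G|$. All such types together contribute at most $(1+\eta)\eta Qa_u|G|$.

If any type remains, let $t\le u$ be the least index with $\theta_t>1-\eta$. By (2), types $t,\dots,u$ together contribute at most

$$(1+\eta)Qa_uNM_t\le\frac{1+\eta}{1-\eta}\,Qa_u|G|.$$

Therefore $\mu_{\ell_u}\le\lambda a_u$, where $\lambda=Q(1+\eta)\bigl(\eta+\frac1{1-\eta}\bigr)$.

*Every ranker has a large load.* Charge a vertex of $V_i$ whenever it is outside the first $\ell_i$ positions of an edge. Each vertex of a type-$j$ edge lies in some $V_i$ with $\ell_i\le\ell_j$. The last $w_j$ vertices of that edge are therefore charged under every ordering. Taking expectations,

$$N\sum_j\pi_jL_{\ell_j}\ge\sum_jw_jK_j\ge(1-\eta)QND .$$

Since $\lambda/Q\to1$ as $\eta\to0$, the claim follows. □

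*Proof of necessity in Theorem 3.* The set $\mathcal B(a)$ is closed, convex, and upward closed. If $c\notin\mathcal B(a)$, some $\pi\ge0$ satisfies $\pi\cdot c<\min_b\pi\cdot\mathrm{cost}_b$. The inequality is strict, so we may perturb and rescale $\pi$ to have positive integer entries. Apply Proposition 6 with $(1-\varepsilon)D>\pi\cdot c$, and then Lemma 5. On the resulting class, every ranker has $L_{\ell_j}>\lambda c_j$ for some $j$. □

To obtain part 2 of Theorem 1, use Lemma 4 to choose $a$ with $c=(\mathrm e-\varepsilon)a\notin\mathcal B(a)$. The argument above gives $L_{\ell_j}>(\mathrm e-\varepsilon)\mu_{\ell_j}$ at a list size with $\mu_{\ell_j}\ge R$.

## 5 Rounding removes the randomness

Deterministic bidding cannot beat the factor $4$ (Chrobak et al., 2008). A deterministic ranker can, because each vertex averages over many edges.

**Lemma 7 (Simultaneous rounding).** *If a randomized ranker has $L_\ell\le c_\ell$ for all ℓ, then some deterministic ranker has $L_\ell\le c_\ell+C(1+c_\ell)^{3/4}$ for all ℓ.*

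The proof is in Appendix C. It groups the positions into bins according to the fourth root of the load. It then rounds the assignment of vertices to bins, with error $O(j^2)$ in the $j$th bin however many bins there are. Taking $c_\ell=\mathrm e\mu_\ell$ completes the proof of Theorem 1.

## 6 Reweighting removes the price from the dimension bound

Fix a class $F$ with dimensions $(d_\ell)$. Let $\mathcal F$ be the family of all classes over $\mathcal Y$ whose ℓ-DS dimension is at most $d_\ell$ for every ℓ. It is closed under deleting coordinates and appending constant coordinates. The next lemma merges several lists into the head of a ranking and leaves the tail in place.

**Lemma 8 (Merging).** *Let $1/\gamma\ge2$ be an integer and let $\ell_1,\dots,\ell_k\le\ell^*$. Suppose every class in $\mathcal F$ has a randomized rule that returns a ranking $\sigma$ and lists $A_1,\dots,A_k$, where $A_j$ consists of at most $\ell_j$ of the first $\ell^*$ labels of $\sigma$. Suppose that $\sigma$ has loads at most $c_\ell$ and $A_j$ has load at most $\alpha_j$. Then every class in $\mathcal F$ has a randomized ranker with*

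$$L_\ell\le(1+10\gamma)c_\ell\quad(\ell\ge\ell^*),\qquad L_{\ell_j}\le(1+10\gamma)\alpha_j+\frac{2\log k}{\gamma^2}\quad(j\in[k]).$$

The proof is in Appendix D. The parameter $\gamma$ is the fraction of coordinates used to test the lists. No single value suits every list size. Large dimensions need a small $\gamma$, and small dimensions cannot afford the additive term. We therefore apply the lemma repeatedly, keeping the list sizes of small dimension in the tail.

*Proof of Theorem 2.* For each integer $j\ge0$, let $\ell(j)=\min\{\ell:d_\ell\le j\}$. At stage $i$, we construct rankers for all classes in $\mathcal F$ with

$$L_{\ell(j)}\le c_i(j)\qquad(0\le j\le16^i).$$

Theorem 1 and the density bound start the construction at stage $3$, with $c_3(j)=3j$.

For $i\ge4$, let $\sigma$ be the ranker from stage $i-1$. Apply Lemma 8 with $\gamma=2^{-i}$, with $\ell^*=\ell(8^i)$, and with one list for each $j\in(8^i,16^i]$. If $j\le16^{i-1}$, use the first $\ell(j)$ labels of $\sigma$. Otherwise use an optimal $\ell(j)$-list, which has load at most $j$, intersected with the first $\ell^*$ labels of $\sigma$. The additive term is at most $6i4^i$, so we may take

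$$c_i(j)=\begin{cases}(1+10\cdot2^{-i})\,c_{i-1}(j),&j\le8^i,\\ (1+10\cdot2^{-i})\,c_{i-1}(j)+6i4^i,&8^i<j\le16^{i-1},\\ (1+10\cdot2^{-i})\bigl(j+c_{i-1}(8^i)\bigr)+6i4^i,&16^{i-1}<j\le16^i.\end{cases}$$

This recurrence does not depend on the class. Put $c(j)=\sup_ic_i(j)$. Then $c(0)=0$, and $c(j)$ is bounded by a universal constant for $j\le16^3$.

Suppose $16^{i-1}<j\le16^i$ with $i\ge4$. The multiplicative factors from stage $i$ onward have product at most $\exp(20\cdot2^{-i})=1+O(j^{-1/4})$. An additive term occurs at stage $u$ only if $8^u<j$, so these terms sum to $O(j^{2/3}\log j)$. Hence

$$c(j)\le\bigl(1+O(j^{-1/4})\bigr)\bigl(j+c(8^i)+O(j^{2/3}\log j)\bigr).\tag{4}$$

Here $8^i<j$ and $8^i\le8j^{3/4}$. Strong induction in (4) gives $c(j)=O(j)$. Substituting this back gives $c(j)\le j+O(j^{3/4})$.

Stop at any stage with $16^i\ge d_1$. Since $\ell\ge\ell(d_\ell)$, the resulting ranker for $F$ has $L_\ell\le c(d_\ell)$ for all ℓ. Lemma 7 makes it deterministic at a further cost of $O(d_\ell^{3/4})$ when $d_\ell\ge1$. When $d_\ell=0$, every edge has at most ℓ vertices and the load is zero. □

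## 7 Consequences and limitations

**Learning from i.i.d. samples.** Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have dimensions $d_\ell$, and make the usual measurability assumptions. For each finite set of inputs, fix the ranker of Theorem 2 for the restriction of $\mathcal H$. At a new test input, use the ranker for the set of training and test inputs. At a previously seen input, put its label first. By exchangeability, this deterministic learner has expected top-ℓ error at most

$$\frac{d_\ell+Cd_\ell^{3/4}}{n+1}$$

after $n$ realizable examples, for every ℓ.

**High probability.** One ranking also attains the optimal PAC rate at every list size. For a single size, error $O((d_\ell+\log(1/\delta))/n)$ is achievable with probability $1-\delta$ (Dewasurendra, 2026; Pabbaraju, 2026). Let $\delta<1/2$ and $\Delta_i=2^i\log(1/\delta)$. For each $i\ge1$ with $\Delta_i\le n$, run that learner at the smallest list size of dimension at most $\Delta_i$, with failure probability $\delta^{2^i}$. With probability at least $1-\delta$, each run has error $O(\Delta_i/n)$. Intersect the lists as in Section 3. The errors form a geometric sum, so the top-ℓ error is $O((d_\ell+\log(1/\delta))/n)$ for all ℓ at once.

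**Where the price comes from.** The proof of Theorem 2 uses only that every coordinate projection of $F$ has density at most the integer $d_\ell$. It therefore also holds with $d_\ell$ replaced by the largest value of $\lceil\mu_\ell\rceil$ over projections. At large densities, nesting can cost a constant factor only when some projection is denser than the full design by a constant factor.

**What remains open.** We do not know whether Theorem 2 needs any error term. It is possible that every class has a ranker with $L_\ell\le d_\ell$ for all ℓ. We also do not know the optimal error in Lemma 7. Finally, our lower bound concerns fixed designs and uses large list sizes. It does not determine the price for a prescribed pair such as top-1 and top-5, or the price relative to the exact i.i.d. minimax risk.

## 8 Conclusion

Optimal lists of different sizes need not fit into one ranking. Relative to the exact transductive values, the conflict is described by online bidding, and its worst-case cost is $\mathrm e$. Relative to the DS dimensions, the conflict is of lower order. A single deterministic ordering of each one-inclusion edge meets the dimension bound at every list size, up to a factor that tends to one as the dimension grows.

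## A The bidding constant

*Proof of Lemma 4.* Draw $\xi$ uniformly from $[0,1)$ and consider the thresholds $\mathrm e^{i+\xi}$ for $i\in\mathbb Z$. For each threshold that is at least $a_1$, bid the largest index $j$ whose value $a_j$ does not exceed it. Discard repeated bids. The first threshold that is at least $a_j$ has mean $(\mathrm e-1)a_j$. The cost at $j$ is at most $\mathrm e/(\mathrm e-1)$ times that threshold, so its mean is at most $\mathrm e\,a_j$.

For the converse, take a positive integer $h$. Put $r=1+1/h$ and $a_j=r^j$, and define $\pi$ by $M_t=\sum_{j\ge t}\pi_j=r^{-t}$. Over positive integers $u$, the ratio $r^{u-1}/u$ is minimized at $u=h$. By (1), every bid sequence satisfies

$$\pi\cdot\mathrm{cost}_b=\sum_ir^{b_i-b_{i-1}-1}\ge\frac{kr^{h-1}}h .$$

Also $\pi\cdot a=(k+h)/(h+1)$. Thus $\rho a\in\mathcal B(a)$ implies $\rho\ge r^hk/(k+h)$. Let $k\to\infty$ and then $h\to\infty$. □

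## B Proof of the realization lemma

Let the hypergraph be $(V,\mathcal E)$, and fix $v_0\in V$. Regard subsets of $V$ as vectors over $\mathbb F_2$. Use one coordinate for each edge, counting repeats. The class $F$ consists of all $f=(f_E)_{E\in\mathcal E}$ such that each $f_E$ is an even subset of $E$ and

$$\{v_0\}+\sum_Ef_E\quad\text{is a singleton}.$$

Write this singleton as $\{\varphi(f)\}$. By connectivity, the pairs contained in edges span all even subsets of $V$. Every fiber of $\varphi$ is therefore a coset of the kernel of $f\mapsto\sum_Ef_E$. All fibers have the same size $n_0\ge1$.

Adding a nonempty even set $w\subseteq E$ to $f_E$ keeps $f$ in $F$ exactly when $w$ is a pair containing $\varphi(f)$. If $\varphi(f)\notin E$, the edge through $f$ in direction $E$ is thus a singleton. If $\varphi(f)\in E$, then $\varphi$ maps this edge bijectively onto $E$, and we call it a *lift* of $E$. The lifts of $E$ partition $\varphi^{-1}(E)$, so there are $n_0$ of them.

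Given a ranker for $F$, order $E$ by copying the ordering of a uniformly random lift. The expected number of misses at $v$ is then the average of the corresponding numbers over $\varphi^{-1}(v)$. No load increases.

It remains to compare densities. Let $\mu$ be the value of $\mu_\ell$ for $(V,\mathcal E)$. The preimage of a vertex set has the same excess density as that set, so $\mu_\ell(F)\ge\mu$.

For the reverse inequality, form a flow network. It has capacity $(|E|-\ell)_+$ from the source to $E$, capacity $1$ from $E$ to each $v\in E$, and capacity $\mu$ from $v$ to the sink. A cut whose source side meets $V$ in $G$ has capacity at least

$$\mu|G|+\sum_E\min\{(|E|-\ell)_+,|E\setminus G|\}=\mu|G|+\sum_E\bigl[(|E|-\ell)_+-(|E\cap G|-\ell)_+\bigr].$$

This is at least $\sum_E(|E|-\ell)_+$. Hence there are $z_{E,v}\in[0,1]$ with $\sum_{v\in E}z_{E,v}=(|E|-\ell)_+$ and $\sum_{E\ni v}z_{E,v}\le\mu$. Every $A\subseteq E$ satisfies $\sum_{v\in A}z_{E,v}\ge(|A|-\ell)_+$. Applying this to each lift, the total excess of any $G'\subseteq F$ is at most

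$$\sum_{f\in G'}\ \sum_{E\ni\varphi(f)}z_{E,\varphi(f)}\le\mu|G'|.\qquad\square$$

## C Proof of the rounding lemma

View the ranker as ordering each edge. We may assume that $c_\ell$ is its actual load, so that $c_\ell$ is nonincreasing and eventually zero. Put $k=\max\{1,\lceil c_1^{1/4}\rceil\}$ and

$$\ell_j=\min\{\ell:c_\ell\le j^4\}\quad(1\le j\le k),\qquad \ell_0=\infty,\qquad\ell_{k+1}=0.$$

For $0\le j\le k$, bin $j$ consists of the positions in $(\ell_{j+1},\ell_j]$.

Let $x_{E,v,j}$ be the probability that $v$ falls in bin $j$ on edge $E$. Each row sum $\sum_jx_{E,v,j}$ equals one. Each column sum $\sum_vx_{E,v,j}$ equals the number of positions of $E$ in bin $j$. Any zero-one array with these sums comes from an ordering of each edge. The number of misses of $v$ at list size $\ell_j$ is $\sum_{i<j}\sum_Ex_{E,v,i}$.

Put $T_j=2(j+1)(j+2)$, so that $\sum_{j\ge0}1/T_j=1/2$. Call a variable *floating* if it lies in $(0,1)$. Call a pair $(v,j)$ *active* if more than $T_j$ of the variables $x_{E,v,j}$ float. We claim that, while any variable floats, some nonzero perturbation of the floating variables preserves all row sums, all column sums, and the sum $\sum_Ex_{E,v,j}$ of every active pair.

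For each $E$, the floating variables form a bipartite graph between vertices and bins. Row and column sums are integers, so every nonisolated node has degree at least two. Consider a nontrivial component whose bins have degrees $\nu_j$. It has $\sum_j\nu_j$ variables and at most $\frac12\sum_j\nu_j$ vertex nodes. The perturbations preserving its row and column sums form its cycle space, whose dimension is at least

$$1+\sum_j\frac{\nu_j-2}{2}\ \ge\ \sum_j\frac2{T_j}+\sum_j\frac{\nu_j-2}{T_j}\ =\ \sum_j\frac{\nu_j}{T_j}.$$

Sum this over all components and edges. The total dimension is at least the sum of $1/T_j$ over all floating variables, which strictly exceeds the number of active pairs. This proves the claim.

Move along such a perturbation until a floating variable reaches $0$ or $1$, and repeat. The process ends with a zero-one array. The sum of a pair $(v,j)$ is constant while the pair is active and changes by at most $T_j$ afterward. The resulting deterministic ranker has

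$$L_{\ell_j}\le j^4+\sum_{i<j}T_i=j^4+O(j^3).$$

For a given ℓ, take $j=\max\{1,\lceil c_\ell^{1/4}\rceil\}$. Then $\ell\ge\ell_j$, so $L_\ell\le c_\ell+O((1+c_\ell)^{3/4})$. □

## D Proof of the merging lemma

We begin with one prediction.

**Lemma 9 (A random ranking matches a weighted vote).** *Let $A_1,\dots,A_k$ be subsets of a finite set $Z$ with $|A_j|\le\ell_j$, and let $w_j\ge0$. Some random ordering of $Z$ satisfies, for every $y\in Z$,*

$$\sum_jw_j\,\mathbb P[\mathrm{rank}(y)>\ell_j]\le\sum_jw_j\mathbf 1[y\notin A_j].\tag{5}$$

*Proof.* Given a distribution on $Z$, sort the labels by decreasing probability. For each $j$, the first $\ell_j$ labels have at least the mass of $A_j$. This ordering satisfies (5) on average over $y$. The finite minimax theorem gives one random ordering that satisfies it for every $y$. □

*Proof of Lemma 8.* Fix a class in $\mathcal F$ and a target $f$. Append constant coordinates so that $\gamma m$ is an integer. Put the coordinates in uniformly random order, initialize $w_1=\dots=w_k=1$, and run the rounds $t=(1-\gamma)m+1,\dots,m$.

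In round $t$, apply the assumed rule, with fresh randomness, to the projection on the first $t$ coordinates, with the $t$th coordinate hidden. Let $Z$ be the first $\ell^*$ labels of its ranking $\sigma$. Reorder $Z$ using Lemma 9 with the current weights, and keep the rest of $\sigma$ fixed. Then reveal the hidden label $y$. Put $\beta_{t,j}=\mathbf 1[y\notin A_j]$. Let $q_{t,j}$ be the probability, over the reordering, that $y$ is outside the first $\ell_j$ positions. Update

$$w_j\leftarrow w_j\bigl(1+\gamma(q_{t,j}-\beta_{t,j})\bigr).$$

The total weight never increases. For $y\in Z$ this is (5), and for $y\notin Z$ every $\beta_{t,j}$ equals one. Each final weight is therefore at most $k$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ and $(q-\beta)^2\le q+\beta$, we obtain

$$(1-\gamma)\sum_tq_{t,j}\le(1+\gamma)\sum_t\beta_{t,j}+\frac{\log k}\gamma.\tag{6}$$

Conditional on the set of the first $t$ coordinates, the $t$th is uniform in that set. Hence $\mathbb E\beta_{t,j}\le\alpha_j/t$, and $\mathbb E\sum_t\beta_{t,j}\le\gamma\alpha_j/(1-\gamma)$.

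Now define the ranker. Given a hidden coordinate $i$, choose a round $\tau$ uniformly and a random order with $i$ in position $\tau$. Simulate the earlier rounds, whose labels are all visible, and output the ranking from round $\tau$. If $i$ is uniform, the order is uniform and independent of $\tau$. The sum over $i$ of the miss probabilities at list size $\ell_j$ is therefore

$$\frac m{\gamma m}\,\mathbb E\sum_tq_{t,j}\le\frac{1+\gamma}{(1-\gamma)^2}\,\alpha_j+\frac{\log k}{\gamma^2(1-\gamma)}\le(1+10\gamma)\alpha_j+\frac{2\log k}{\gamma^2},$$

by (6) and $\gamma\le1/2$.

For $\ell\ge\ell^*$, the reordering does not change the set of the first ℓ labels. Round $t$ misses with probability at most $c_\ell/t$, so the load is at most $c_\ell/(1-\gamma)\le(1+10\gamma)c_\ell$. Discarding the predictions at the appended coordinates cannot increase any load. □
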